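\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Est}{\mathcal E}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\nnz}{nnz}

\title{Dynamic estimation from\\a single exponential moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of tracking a linear function along a sequence of vectors whose $i$th step has length at most $\alpha_i$.
\citet{gks} showed that their algorithm AdaDeltaShift does this at a cost governed by the path length $\sum_i\alpha_i$.
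Their proof propagates two sub-exponential parameters with a composition lemma and then applies a two-regime tail bound.
We prove the same theorem, for the same algorithm and with the same constants, without these tools.
By the AM--GM inequality, each step leaves one exponential moment of the error below a weighted average of its previous value and a fixed cap.
The moment therefore never exceeds the cap, and Markov's inequality finishes the proof.
The same one-step inequality extends the theorem to adaptively chosen sequences and lets the path length replace the sequence length inside the logarithm.
\end{abstract}

\section{Introduction}

When an object changes little between time steps, it is cheaper to correct an old estimate of it than to compute a new one.
Every correction adds noise, however, and the analysis has to show that this noise does not build up.
The main theorem of \citet[Theorem~1]{gks} shows this for any unbiased estimator whose fluctuations scale with the norm of its input.
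Their results on traces, spectral densities, integrals and boundary value problems all rest on it.

Their proof is already short, but it quotes two lemmas on sub-exponential random variables and maintains a bound on the moment generating function of the error over a whole interval.
We show that it is enough to follow one value of that function. This yields the following:

\begin{enumerate}[leftmargin=*]
\item \textbf{Simplicity:}
We prove the full theorem using only the two-term AM--GM inequality, Markov's inequality and a union bound (Section~\ref{sec:known}).
Its companion for unknown step sizes also follows without either lemma (Section~\ref{sec:unknown}).
\item \textbf{Robustness:}
Our one-step inequality holds for every outcome of the past. As a by-product, the guarantee survives when the sequence is chosen in response to earlier estimates (Section~\ref{sec:adaptive}).
\end{enumerate}

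\noindent\textbf{Related Work.}
The damped update is due to \citet{dm}, who used a fixed damping factor to track matrix traces; \citet{wzz} treat that problem with a different, tree-based algorithm.
The general framework, the time-varying algorithm, and Theorems~\ref{thm:known} and~\ref{thm:unknown} below belong to \citet{gks}, whose proofs are the only ones we know of.
Closest in shape to our argument is the warm-up of \citet[Section~3.1]{dm}, which keeps the \emph{variance} below a cap by a convex combination and pays $1/\delta$ in place of $\log(1/\delta)$ for failure probability $\delta$.
Our observation is that an induction of this kind already gives the full theorem when it is run on an exponential moment.

The general technique is classical.
Linear recursions for a fixed exponential moment underlie the drift analysis of \citet{hajek}, and reasoning with a single such moment is developed under the name \emph{exponential stochastic inequality} by \citet{koolen} and \citet{esi}.
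Recursions for moment generating functions are also standard in stochastic optimization and approximation \citep{harvey,cutler,cmz}.

\section{The dynamic estimation problem}

We use the setting and notation of \citet{gks}.
Let $V$ be a normed vector space, let $L:V\to\R$ be linear, and fix $v_1,\dots,v_m\in V$, with $v_0=0$.
Given $\epsilon>0$ and $\delta\in(0,1)$, we want estimates $\tilde L_i$ that w.p.\ $\ge1-\delta$ are all within $\epsilon$ of $L(v_i)$.
Our access to $L$ is through a randomized estimator $\Est(v,k)$, a call to which costs its budget $k$.

\begin{definition}[Norm-Concentrated Estimator]\label{def:norm}
We call $\Est$ \textbf{norm-concentrated} with power $p$ and constants $c_1,c_2,c_3\ge0$ if for each $v\in V$ and integer $k\ge1$ there are
$0\le\nu\le c_1\|v\|^p/\sqrt k$ and $0\le\beta\le(c_2\|v\|^p+c_3)/k$ such that $X=\Est(v,k)$ satisfies
\begin{equation}
\Exp\exp\big(\lambda(X-\Exp X)\big)\le\exp(\lambda^2\nu^2/2)
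\qquad\text{whenever}\quad|\lambda|<1/\beta .
\end{equation}
Here $1/0=\infty$, and $p=1$ unless another power is named.
\end{definition}

\subsection{A direct proof for known step sizes}\label{sec:known}

Algorithm~\ref{alg:ada} shrinks its previous estimate by a factor $1-\gamma_i$ and spends a budget roughly proportional to $\gamma_i$ on what remains.\footnote{We make explicit how to avoid calls with budget zero, which Definition~\ref{def:norm} does not cover. If $\gamma_i=0$ then $u_i=0$ and no call is made. The entry $1$ in the maximum matters only if $c_1=c_2=c_3=0$.}
We state its guarantee with the constants that \citet{gks} absorb into $\mathcal O(\cdot)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{AdaDeltaShift \citep{gks}}\label{alg:ada}
\KwIn{$v_1,\dots,v_m$; step size bounds $\alpha_1,\dots,\alpha_m$; $\epsilon,\delta$; estimator $\Est$ with constants $c_1,c_2,c_3$}
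$N\gets\frac{\epsilon^2}{2\log(2m/\delta)}$,\quad $B\gets\frac{\epsilon}{2\log(2m/\delta)}$,\quad $\tilde L_0\gets0$\;
\For{$i=1,\dots,m$}{
  $\gamma_i\gets\min(1,\alpha_i)$,\quad $u_i\gets v_i-(1-\gamma_i)v_{i-1}$\;
  \eIf{$\gamma_i=0$}{
    $k_i\gets0$,\quad $\hat L_i\gets0$\;
  }{
    $k_i\gets\left\lceil\max\left(1,\frac{4c_1^2\gamma_i}{N},\frac{2c_2\gamma_i+c_3}{B}\right)\right\rceil$,\quad $\hat L_i\gets\Est(u_i,k_i)$\;
  }
  $\tilde L_i\gets(1-\gamma_i)\tilde L_{i-1}+\hat L_i$\;
}
\KwOut{$\tilde L_1,\dots,\tilde L_m$}
\end{algorithm}

\begin{theorem}[Path-Length Bound, known step sizes; \citealp{gks}]\label{thm:known}
Let $\|v_i\|\le1$ and $\|v_i-v_{i-1}\|\le\alpha_i$ for every $i\in[m]$.
Run Algorithm~\ref{alg:ada} with an unbiased, norm-concentrated estimator $\Est$ of $L$, using independent randomness in each call.
Then $\max_i|\tilde L_i-L(v_i)|\le\epsilon$ w.p.\ $\ge1-\delta$, and
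\begin{equation}\label{eq:cost}
\sum_{i=1}^mk_i\le
\left(\left(\frac{8c_1^2}{\epsilon^2}+\frac{4c_2}{\epsilon}\right)\sum_{i=1}^m\alpha_i+\frac{2c_3m}{\epsilon}\right)\log\frac{2m}{\delta}+\nnz_i(\alpha_i),
\end{equation}
where $\nnz_i(\alpha_i)$ counts the indices with $\alpha_i>0$. Call $i$ involves only $v_i$ and $v_{i-1}$.
\end{theorem}

The idea is to look at the error on an exponential scale.
There, damping raises it to the power $1-\gamma_i$, and the new noise multiplies it on average by at most $M^{\gamma_i}$, where $M=2m/\delta$.
A step thus does no worse than take a geometric mean with $M$.

\begin{proof}
Put $M=2m/\delta$, so that $\exp(N/(2B^2))=M$ and $\exp(\epsilon/B)=M^2$.
Let $e_i=\tilde L_i-L(v_i)$ and $\eta_i=\hat L_i-L(u_i)$. By linearity, $e_i=(1-\gamma_i)e_{i-1}+\eta_i$.
Fix $\lambda$ with $|\lambda|<1/B$.

Since $(1-\gamma_i)\alpha_i\le\gamma_i$, the vector $u_i=(1-\gamma_i)(v_i-v_{i-1})+\gamma_iv_i$ has norm at most $2\gamma_i$.
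Call $i$ therefore has $\nu^2\le4c_1^2\gamma_i^2/k_i\le\gamma_iN$ and $\beta\le(2c_2\gamma_i+c_3)/k_i\le B$, and Definition~\ref{def:norm} gives
$\Exp\exp(\lambda\eta_i)\le\exp(\gamma_iN/(2B^2))=M^{\gamma_i}$.
(If $\gamma_i=0$, this holds because $\eta_i=0$.)

Let $\Exp_i$ average over call $i$ with the past held fixed. By independence and AM--GM,
\begin{equation}\label{eq:key}
\Exp_i\exp(\lambda e_i)
\;\le\;\exp(\lambda e_{i-1})^{1-\gamma_i}\,M^{\gamma_i}
\;\le\;(1-\gamma_i)\exp(\lambda e_{i-1})+\gamma_iM .
\end{equation}
As $\exp(\lambda e_0)=1\le M$, taking expectations shows inductively that $\Exp\exp(\lambda e_i)\le M$ for all $i$.
Markov's inequality at $\pm\lambda$ gives $\Prob[|e_i|>\epsilon]\le2M\exp(-|\lambda|\epsilon)$, and the right side tends to $2/M=\delta/m$ as $|\lambda|\uparrow1/B$.
A union bound over $i$ proves accuracy.
Summing $k_i\le4c_1^2\alpha_i/N+(2c_2\alpha_i+c_3)/B+1_{\alpha_i>0}$ proves~\eqref{eq:cost}.
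\end{proof}

The error recursion, the parameters of a single call, and the budget count are as in \citet{gks}; Table~\ref{tab:compare} lists what has been replaced.
In their induction, the bound for $e_i$ at $\lambda$ draws on the bound for $e_{i-1}$ at the different point $(1-\gamma_i)\lambda$, so a bound on an entire interval is carried along, together with the width of that interval.
Inequality~\eqref{eq:key} has the same $\lambda$ on both sides, which leaves one number to track.

\begin{table}[ht]
\centering
\caption{The probabilistic steps in the two proofs of Theorem~\ref{thm:known}.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{\citet{gks}} & \textbf{This note}\\
\midrule
Invariant & $e_i$ sub-exponential with $\nu_i^2\le N$, $\beta_i\le B$ & $\Exp\exp(\lambda e_i)\le M$\\
Inductive step & composition rule (their Lemma~2), & AM--GM\\
 & then recurrences for $\nu_i$ and $\beta_i$ & \\
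Tail bound & two-regime bound (their Lemma~1) & Markov\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A direct proof for unknown step sizes}\label{sec:unknown}

The proof of the main theorem is complete.
\citet{gks} use their tail lemma once more, when they reduce unknown step sizes to known ones.
For completeness we give their reduction without it.

\begin{definition}[Auto-Concentrated Estimator]
We call $\Est_V(v,k)$ \textbf{auto-concentrated} with constants $a_1,a_2>0$ if it is nonnegative, has mean $\|v\|^2$, and satisfies Definition~\ref{def:norm} with $p=2$ and $(c_1,c_2,c_3)=(a_1,a_2,0)$.
\end{definition}

\begin{theorem}[Path-Length Bound, unknown step sizes; \citealp{gks}]\label{thm:unknown}
In the setting of Theorem~\ref{thm:known}, let $\alpha_i=\|v_i-v_{i-1}\|$ be unknown, let $\Est_V$ be auto-concentrated with randomness independent of that of $\Est$, and fix $\rho\in(0,1)$.
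Run Algorithm~\ref{alg:ada} with failure probability $\delta/2$ and step size bounds
\begin{equation}
\tilde\alpha_i=\sqrt{\frac{\Est_V(v_i-v_{i-1},r)}{1-\rho}},
\qquad
r=\left\lceil2\max\left\{\frac{a_1^2}{\rho^2},\frac{a_2}{\rho}\right\}\log\frac{4m}{\delta}\right\rceil ,
\end{equation}
which spends a budget of $mr$ on $\Est_V$.
Then w.p.\ $\ge1-\delta$ we have both $\max_i|\tilde L_i-L(v_i)|\le\epsilon$ and the bound~\eqref{eq:cost} with $\delta/2$ for $\delta$ and $\kappa\alpha_i$ for $\alpha_i$, where $\kappa=\sqrt{(1+\rho)/(1-\rho)}$.
\end{theorem}

\begin{proof}
Put $M=4m/\delta$.
If $\alpha_i=0$, then $\tilde\alpha_i=0$ a.s., since $\Est_V(0,r)$ is nonnegative with mean zero.
Otherwise let $Y=\Est_V(v_i-v_{i-1},r)/\alpha_i^2-1$.
For $|\lambda|<\frac2\rho\log M\le r/a_2$, Definition~\ref{def:norm} gives $\Exp\exp(\lambda Y)\le\exp(\lambda^2a_1^2/(2r))\le M$.
As before, Markov's inequality yields $\Prob[|Y|>\rho]\le2M/M^2=\delta/(2m)$.
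So w.p.\ $\ge1-\delta/2$ we have $\alpha_i\le\tilde\alpha_i\le\kappa\alpha_i$ for all $i$.
Condition on any such values $\tilde\alpha_1,\dots,\tilde\alpha_m$, which does not affect the randomness of $\Est$, and apply Theorem~\ref{thm:known} with $\delta/2$.
\end{proof}

\section{Application: Dynamic estimation of adaptive sequences}\label{sec:adaptive}

The estimates may influence the sequence, as when a Hessian trace is used to set a learning rate.
To model this, let an adversary choose $(v_i,\alpha_i)$ after seeing everything up to step $i-1$; call $i$ then uses fresh randomness.
The error need no longer be centered.
For example, if the adversary takes $\gamma_2=0$ when $e_1>0$ and $\gamma_2=1$ otherwise, then $\Exp e_2=\Exp\max(e_1,0)$.

Inequality~\eqref{eq:key} is unaffected, provided that $\Exp_i$ also holds $(v_i,\alpha_i)$ fixed.
We combine it with two standard devices: the hyperbolic cosine potential \citep[e.g.][]{spencer}, and stopping at the first failure as in the maximal inequality of \citet{ville}.
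\citet{cmz} use the latter for stochastic approximation in a similar way.

\begin{corollary}[Path-Length Bound, adaptive sequences]
Suppose $(v_i,\alpha_i)$ are chosen adaptively subject to $\|v_i\|\le1$ and $\|v_i-v_{i-1}\|\le\alpha_i$, and let $\Est$ be as in Theorem~\ref{thm:known}.
Run Algorithm~\ref{alg:ada} with a number $\Gamma\ge1$ in place of $m$ in the definitions of $N$ and $B$.
If $\Exp\sum_i\gamma_i\le\Gamma$, then the conclusions of Theorem~\ref{thm:known} hold with $\log(2\Gamma/\delta)$ in place of $\log(2m/\delta)$.
\end{corollary}

The choice $\Gamma=m$ is always allowed and leaves the algorithm unchanged.
One may also take any bound $\Gamma\ge\max(1,\sum_i\alpha_i)$ that is known in advance.

\begin{proof}
The budget is counted as before.
For accuracy, modify the adversary so that once some $|e_i|$ exceeds $\epsilon$, it repeats $v_i$ and declares all later step sizes to be zero.
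This freezes the error and does not increase $\sum_i\gamma_i$, and the original failure event is now $\{|e_m|>\epsilon\}$.

Put $M=2\Gamma/\delta>2$. The identities $\exp(N/(2B^2))=M$ and $\exp(\epsilon/B)=M^2$ still hold, and hence so does~\eqref{eq:key}.
For $0<\lambda<1/B$ let $\Phi_i=\cosh(\lambda e_i)-1\ge0$.
Averaging~\eqref{eq:key} over $\pm\lambda$ gives
$\Exp_i\Phi_i\le(1-\gamma_i)\Phi_{i-1}+\gamma_i(M-1)\le\Phi_{i-1}+\gamma_i(M-1)$.
Since $\Phi_0=0$, it follows that $\Exp\Phi_m\le\Gamma(M-1)$.
By Markov's inequality, on letting $\lambda\uparrow1/B$,
\begin{equation}
\Prob[|e_m|>\epsilon]\le\frac{\Gamma(M-1)}{\cosh(\epsilon/B)-1}\le\frac{2\Gamma}{M}=\delta,
\end{equation}
because $\cosh(\epsilon/B)-1\ge M^2/2-1\ge M(M-1)/2$.
\end{proof}

\section{Conclusion}

The accuracy of AdaDeltaShift comes down to inequality~\eqref{eq:key}: a number that starts below $M$ and is repeatedly averaged with $M$ stays below $M$.
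This recovers the theorem of \citet{gks} with no loss in the constants, and it extends to adaptive sequences.
The only property of the estimator that the accuracy proof uses is $\Exp\exp(\lambda\eta_i)\le M^{\gamma_i}$, so this is the one condition to check when adapting the algorithm to other estimators.

\section{AI Disclosure Statement}

This note, including its proofs, was written by a large language model.

\end{document}
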